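\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gradient Descent on Every Convex Loss Stays Near a Tiny Subspace:\\
What Historical Descent Directions Are Worth\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods for Federated Learning (FL) save communication by projecting each gradient onto earlier descent directions. They rely on the observation that gradients stay close to a subspace of small dimension, which is usually attributed to the data or to the spectrum of the Hessian. We prove that convexity alone forces it. For gradient descent on any smooth strongly convex function with condition number $\kappa$, all the gradients met before accuracy $\varepsilon$ lie within relative error $\theta$ of a subspace of dimension $O(\theta^{-2}\log(1/\varepsilon)\sqrt{\log\kappa})$. Without strong convexity the dimension is $O(\theta^{-2}\log^{3/2}(1/\varepsilon))$. The subspace can be found online, and the ambient dimension plays no role. Both bounds follow from one estimate, which also covers weakly convex losses and is optimal up to an absolute constant on the convex class. We then study what remains of this saving when the projected gradients drive the iteration. We give an algorithm with the step size $1/L$ of uncompressed gradient descent in which compression costs only an additive term, equal to the compression term of the optimal accelerated rate.
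\end{abstract}

\section{Introduction}

In Federated Learning (FL), $M$ clients and a server cooperate to solve the problem
\begin{equation}\label{eq:pb}
\text{Minimize } f(w)=\frac1M\sum_{i=1}^M f_i(w)\ \text{ over }\ \R^d,
\end{equation}
where only client $i$ has access to $f_i$. When $d$ is large, sending gradients is the main cost. Descours, Deroose and Ramon \cite{ddr} proposed to lower it by using the past. In their algorithm \texttt{ProjFL}, a client sends the exact coefficient of its gradient along an average of earlier descent directions and compresses only the orthogonal remainder.

The method does well in their experiments, but their theorems do not detect the projection. The proofs use only that the remainder is no longer than the gradient, and the rates are the same for every length of history. Two questions are left open.
\begin{enumerate}
\item \textbf{Predictability.} Why should a new gradient be close to the span of a few old ones, and how many old ones are needed?
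\item \textbf{Feedback.} How much communication is saved once the projected gradient replaces the true one in the update?
\end{enumerate}
The first question is older than \texttt{ProjFL}. That gradient descent happens in a tiny subspace was observed in \cite{gurari}, and the observation motivates a whole family of compression schemes \cite{lbgm,edin}. Our main result answers it for all smooth convex functions.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A Universal Dimension Bound:} Suppose that $T$ steps of gradient descent on a smooth convex function divide the gradient norm by $e^{\Lambda}$. Then
\[
O\big((1+\Lambda/\theta^2)\sqrt{\log T}\big)
\]
of the gradients, chosen online, reproduce all the others to relative error $\theta$, with one scalar per step (Theorem~\ref{thm:upper}). For non-convex functions, the bound also charges for the negative curvature. A version holds for stochastic gradients (Corollary~\ref{cor:sgd}).

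\item \textbf{Optimality:} We characterize exactly the sequences of gradients that gradient descent can produce on convex functions (Proposition~\ref{prop:char}). We deduce that the bound is optimal, including the factor $\sqrt{\log T}$, even if the subspace is chosen in hindsight. The phenomenon belongs to the aggregated gradient: a single client may need $\Omega(\sqrt T)$ directions (Theorem~\ref{thm:lower}).

\item \textbf{Algorithm Design:} We therefore project onto aggregated history. With compressors of second moment $\beta$, the resulting algorithm needs $O((\kappa+\beta+\beta\sqrt{\kappa/M})\log(1/\varepsilon))$ rounds, for arbitrarily heterogeneous clients (Theorem~\ref{thm:fl}). It sends logarithmically many extra scalars per round.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setting} fixes the setting and discusses earlier work. Section~\ref{sec:algs} describes the algorithms, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} discusses their limits. The proofs are in the appendices.

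\section{Setting and State of the Art}\label{sec:setting}

Without compression, the basic method for \eqref{eq:pb} is gradient descent (GD):
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\eta g_t,\qquad g_t=\nabla f(w_t).
\end{equation}
Norms are Euclidean, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. For an $L$-smooth and $\mu$-strongly convex objective we write $\kappa=L/\mu$.

\subsection{Gradient Subspaces}

\paragraph{Results under structural assumptions.}
Low-dimensional gradient subspaces were reported in \cite{gurari} for neural networks and in \cite{lbgm} for FL. Some analyses take the low rank as a hypothesis or as a parameter \cite{cosson,calvo}. Others derive it for particular statistical models \cite{benarous}. For a quadratic objective, the gradients form a Krylov matrix, whose singular values decay rapidly \cite{beckermann}. The recent study \cite{edin} computes the correlation of consecutive gradients for quadratics and expects convexity to favor such correlation in general.

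\paragraph{General convex functions.}
For $\eta\le1/L$, co-coercivity gives $\|g_{t+1}-g_t\|^2\le\|g_t\|^2-\|g_{t+1}\|^2$. Summing the increments shows that $O(\theta^{-1}\sqrt\kappa\log(1/\varepsilon))$ directions suffice in the strongly convex case. We know of no better dimension-free bound in the literature. Theorem~\ref{thm:upper} lowers the dependence on the condition number from $\sqrt\kappa$ to $\sqrt{\log\kappa}$.

The theory of steepest descent curves \cite{manselli} controls the length of the trajectory, with constants that depend on $d$. The closest antecedent of our argument is the fractional time regularity of the velocity of convex gradient flows, developed for the error analysis of the implicit Euler scheme \cite{savare,nsv}. Those estimates are integrated in time. We need to control every iterate, and this is the source of the factor $\sqrt{\log T}$. Our lower bounds use the interpolation theorem of \cite{thg}.

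\subsection{Algorithm Design}

Consider unbiased compressors with $\E\|\mathcal C(x)\|^2\le\beta\|x\|^2$. Up to the factor $\log(1/\varepsilon)$, \texttt{DIANA} \cite{diana} needs $O(\beta+\kappa+\beta\kappa/M)$ rounds. For biased compressors with contraction parameter $\delta$, \texttt{EF21} \cite{ef21} needs $O(\kappa/\delta)$ rounds; see \cite{tight} for tight analyses of error feedback. In both methods the step size shrinks as compression increases.

The accelerated method \texttt{ADIANA} \cite{adiana} needs $O(\beta+\sqrt\kappa+\beta\sqrt{\kappa/M})$ rounds, which is optimal among linear-span methods \cite{hhy}. Local training is a second way to obtain accelerated communication \cite{proxskip,condat}. Theorem~\ref{thm:fl} shows that projection onto history is a third.

\section{Two Algorithms}\label{sec:algs}

\subsection{Algorithm~\ref{alg:track}: \texttt{TrackGD}}

The first algorithm measures predictability. It runs alongside exact GD and describes the gradients to a receiver, without changing the trajectory. It remembers one historical direction and replaces it when the projection becomes inaccurate. The test is the one used in \cite{lbgm}. We write $N_T$ for the number of vectors sent at times $0,\dots,T$.

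\begin{algorithm}[ht]
\caption{\texttt{TrackGD}}\label{alg:track}
\begin{algorithmic}[1]
\State \textbf{Initialization:} tolerance $\theta\in(0,1]$. Send $g_0$ and set $\mathsf D=g_0$.
\For{$t=1,\dots,T$}
\State Read $g_t$ from \eqref{eq:gd} and set $\alpha_t=\langle g_t,\mathsf D\rangle/\|\mathsf D\|^2$.
\If{$\|g_t-\alpha_t\mathsf D\|\le\theta\|g_t\|$}
\State Send the scalar $\alpha_t$.
\Else
\State Send the vector $g_t$ and set $\mathsf D=g_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm~\ref{alg:span}: \texttt{SpanFL}}

The second algorithm solves \eqref{eq:pb}. As in \texttt{ProjFL}, a message consists of exact projection coefficients and one compressed vector. There are two differences. The subspace is common to all clients. Moreover, the compressed vectors serve only to propose directions, and the model moves along the exact projection of $\nabla f$. Compression noise can therefore never increase the loss.

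Let $\mathsf D_s$ be the server's estimate of $\nabla f(w_s)$, and let $z_t$ be a moving average of the iterates. The subspace $H_t$ is spanned by $\mathsf D_{t-1}$, by $w_t-z_t$, and by the vectors
\begin{equation}\label{eq:windows}
\sum_{s=a}^{t-1}\mathsf D_s\quad\text{and}\quad w_t-w_a,\qquad\text{for } a=K\lfloor t/K\rfloor,\quad K=1,2,4,\dots
\end{equation}
The number of distinct values $a<t$ is the number of ones in the binary expansion of $t$. Hence $\dim H_t\le2+2\log_2(t+1)$. We denote by $\Pi_t$ the orthogonal projector onto $H_t$. All parties compute the same orthonormal basis of $H_t$.

\begin{algorithm}[ht]
\caption{\texttt{SpanFL}}\label{alg:span}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $z_0=w_0\in\R^d$, $\mathsf D_{-1}=h_0=h_0^i=0$.
\For{$t=0,1,\dots$}
\For{each client $i$}
\State Compute $g_t^i=\nabla f_i(w_t)$ and the coordinates $\alpha_t^i$ of $\Pi_tg_t^i$.
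\State $\mathsf M_t^i=\mathcal C(g_t^i-h_t^i)$ and $h_{t+1}^i=h_t^i+\mathsf M_t^i/\beta$.
\State Send $(\alpha_t^i,\mathsf M_t^i)$ to the server.
\EndFor
\State \textbf{Server:} compute the averages $\alpha_t$ and $\mathsf M_t$ of the messages.
\State $\mathsf D_t=h_t+\mathsf M_t$ and $h_{t+1}=h_t+\mathsf M_t/\beta$. Broadcast $(\alpha_t,\mathsf D_t)$.
\State \textbf{All parties:} $w_{t+1}=w_t-\frac1L\Pi_t\nabla f(w_t)$. \Comment{Computed from $\alpha_t$}
\State $z_{t+1}=(1-1/\beta)z_t+w_t/\beta$.
\EndFor
\end{algorithmic}
\end{algorithm}

The memory $h_t^i$ is that of \texttt{DIANA}. The use of a sum of gradients and a displacement as search directions goes back to Nemirovski \cite{nemirovski}; see also \cite{sesop}, and \cite{kuruzov} on forgetting in subspace methods. Nemirovski's method minimizes $f$ over the subspace. Algorithm~\ref{alg:span} takes a single gradient step in it.

\section{Theoretical results}\label{sec:theory}

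\begin{definition}[Smoothness and convexity]
A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex, and $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.
\end{definition}

Every $L$-smooth function is $\rho$-weakly convex for some $\rho\in[0,L]$, and $\rho=0$ is the convex case.

\begin{definition}[Numerical rank]
We denote by $\rk_\theta(g_0,\dots,g_T)$ the smallest dimension of a linear subspace $V$ such that $\dist(g_t,V)\le\theta\|g_t\|$ for every $t\le T$.
\end{definition}

The error is relative to each gradient. Late gradients must be captured as well as early ones, however small they are.

\subsection{On Algorithm~\ref{alg:track}: \texttt{TrackGD}}

Our main theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $f$ be $L$-smooth and $\rho$-weakly convex, with $0\le\rho\le L$. Let $0<\eta\le1/L$ and $\theta\in(0,1]$, and let $T$ be such that $g_T\neq0$ in \eqref{eq:gd}. Set
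\[
\Lambda=\log\frac{\|g_0\|}{\|g_T\|}+2\eta\rho T,\qquad P=1+\frac{200\Lambda}{\theta^2}.
\]
Then $\Lambda\ge0$ and
\begin{equation}\label{eq:main}
\rk_\theta(g_0,\dots,g_T)\le N_T\le6P\sqrt{\log_2\Big(1+\frac{T+1}{P}\Big)}.
\end{equation}
In particular, for $\eta=1/L$ and $\varepsilon\in(0,1/2]$:
\begin{enumerate}
\item if $f$ is $\mu$-strongly convex and $\|g_T\|\ge\varepsilon\|g_0\|$, then
\[N_T=O\big(\theta^{-2}\log(1/\varepsilon)\sqrt{\log(1+\kappa)}\big);\]
\item if $f$ is convex with a minimizer $w^*$ and $\|g_T\|\ge\varepsilon L\|w_0-w^*\|$, then
\[N_T=O\big(\theta^{-2}\log^{3/2}(1/\varepsilon)\big);\]
\item if $\rho>0$ and $\|g_T\|\ge\varepsilon\|g_0\|$, then
\[N_T=O\big(\theta^{-2}\,(\log(1/\varepsilon)+\rho T/L)\sqrt{\log(1+L/\rho)}\big).\]
\end{enumerate}
\end{theorem}

The Hessian may have full rank, and its eigenvectors may rotate freely along the trajectory. In item~1 the trajectory can last about $\kappa\log(1/\varepsilon)$ steps, so for large $\kappa$ almost every gradient is described by one scalar.

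\begin{remark}
With exact proximal steps and full participation, \texttt{FedProx} \cite{fedprox} with parameter $\eta$ is GD with step $\eta$ on the average of the Moreau envelopes of the $f_i$. This average is convex and $(1/\eta)$-smooth whenever the $f_i$ are closed, proper and convex. So \eqref{eq:main} also applies to the aggregated updates of \texttt{FedProx}, for non-smooth and heterogeneous losses.
\end{remark}

The same subspace captures the true gradients along a stochastic run, up to the usual noise floor. This covers \texttt{ProjFL} with unbiased compressors, whose update is an unbiased estimate of the gradient.

\begin{corollary}\label{cor:sgd}
In Theorem~\ref{thm:upper}, let $\rho=0$, and let $V$ be the span of the $N_T$ vectors sent. Let $\hat w_0=w_0$ and $\hat w_{t+1}=\hat w_t-\eta(\nabla f(\hat w_t)+\zeta_t)$, where the $\zeta_t$ are martingale differences. Then
\[
\sum_{t=0}^T\E\big[\dist(\nabla f(\hat w_t),V)^2\big]\le2\theta^2\sum_{t=0}^T\E\|\nabla f(\hat w_t)\|^2+8L\eta\sum_{t=0}^T\E\|\zeta_t\|^2 .
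\]
\end{corollary}

The next statement explains Theorem~\ref{thm:upper} in the convex case, and is our tool for lower bounds.

\begin{proposition}\label{prop:char}
Let $\eta>0$. Vectors $g_0,\dots,g_T\in\R^d$ are produced by \eqref{eq:gd} for some convex $(1/\eta)$-smooth function if and only if
\begin{equation}\label{eq:star}
\sum_{u=s}^t\|g_u-g_s\|^2\le\sum_{u=s}^t\big(\|g_s\|^2-\|g_u\|^2\big)\qquad\text{for all }0\le s\le t\le T.
\end{equation}
\end{proposition}

The case $t=s+1$ is the one-step estimate of Section~\ref{sec:setting}. Chaining that estimate would lose a factor $t-s$, whereas \eqref{eq:star} loses nothing. The gradient cannot turn, on average over any time span, unless its norm decreases.

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,1/12]$ and $L=\eta=1$.
\begin{enumerate}
\item Let $\Lambda\ge252\theta^2$, $J=\lfloor\Lambda/(252\theta^2)\rfloor$ and $T+1\ge8J$. There is a convex $1$-smooth function with a minimizer such that $\log(\|g_0\|/\|g_T\|)\le\Lambda$ and
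\[
\rk_\theta(g_0,\dots,g_T)\ge\frac J4\sqrt{\log_2\frac{T+1}{J}} .
\]
\item For every $T\ge1$ there are convex $1$-smooth functions $f_1,f_2$ with the following property. Along GD on $(f_1+f_2)/2$, the vectors $g_0,\dots,g_T$ are collinear and $\|g_T\|\ge\|g_0\|/2$, but
\[
\rk_\theta\big(\nabla f_1(w_0),\dots,\nabla f_1(w_T)\big)\ge\tfrac34\lfloor\sqrt T/10\rfloor .
\]
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:char} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}. Item~1 matches \eqref{eq:main} up to an absolute constant, jointly in $\theta$, $\Lambda$ and $T$. In the worst case, the best subspace in hindsight is thus no smaller in order than the one found by remembering a single vector.

The exponent $3/2$ in item~2 of Theorem~\ref{thm:upper} is also optimal. Indeed, the construction has $\|g_0\|=1$ and $\|w_0-w^*\|\le T+1$, so one may take $\Lambda=\log(T+1)$ and $\varepsilon=(T+1)^{-2}$.

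\medskip\noindent\textbf{On the proof of Theorem~\ref{thm:upper}.}
We cut time into at most $P$ epochs on which the gradient norm is nearly constant. An averaged inequality like \eqref{eq:star} says little about the last steps of an epoch. We therefore cut each epoch into blocks whose lengths halve as its end approaches. Every gradient of a block is close to the mean gradient of the next block, and the squares of these distances are summable. Cauchy--Schwarz over the $\log T$ blocks gives the factor $\sqrt{\log T}$.

\subsection{On Algorithm~\ref{alg:span}: \texttt{SpanFL}}

We use the following assumptions. Distinct calls to a compressor are independent.
\begin{itemize}[leftmargin=3em]
\item[\textsc{h1}] There is $\beta\ge1$ such that $\E[\mathcal C(x)]=x$ and $\E\|\mathcal C(x)\|^2\le\beta\|x\|^2$ for all $x$.
\item[\textsc{h1}$'$] There is $\delta\in(0,1]$ such that $\E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$.
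\item[\textsc{h2}] Each $f_i$ is convex and $L$-smooth, and $f$ attains its minimum $f^*$ at a point $w^*$.
\end{itemize}
Local gradients are exact. No bound on the dissimilarity of the clients is assumed: it enters only through the logarithm of
\[
\Psi_0=f(w_0)-f^*+\frac1{30LM}\sum_{i=1}^M\|\nabla f_i(w_0)\|^2 .
\]
The next theorem is proved in Appendix~\ref{app:fl}.

\begin{theorem}\label{thm:fl}
Assume \textsc{h1} and \textsc{h2}, and let $0<\varepsilon\le\Psi_0/2$. Along Algorithm~\ref{alg:span}, $f(w_t)$ is non-increasing, and $\E[f(w_T)]-f^*\le\varepsilon$ after the following numbers of rounds:
\begin{enumerate}
\item if $f$ is $\mu$-strongly convex,
\[T=O\Big(\Big(\kappa+\beta+\beta\sqrt{\kappa/M}\Big)\log\frac{\Psi_0}\varepsilon\Big);\]
\item if $R=\sup\{\|w-w^*\|:f(w)\le f(w_0)\}$ is finite,
\[T=O\bigg(\frac{LR^2}\varepsilon+\beta\log\frac{\Psi_0}\varepsilon+\beta\sqrt{\frac{LR^2}{M\varepsilon}}\bigg).\]
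\end{enumerate}
Under \textsc{h1}$'$ instead of \textsc{h1}, the same holds with $\beta=4/\delta$ if the clients use $\mathcal C$ as in Lemma~\ref{lem:debias}. This costs one more scalar per message and $2/\delta$ local calls to $\mathcal C$ on average.
\end{theorem}

The first term of each bound is the cost of uncompressed GD. In item~1, compression therefore costs only a constant factor up to $\beta=\min(\kappa,\sqrt{M\kappa})$, compared with $\min(\kappa,M)$ for \texttt{DIANA}. From that level on, the bound has the same order as that of \texttt{ADIANA}. For lighter compression, \texttt{ADIANA} needs fewer rounds.

\begin{remark}[The price of feedback]\label{rem:lb}
Extra projection coefficients cannot remove the term $\beta\sqrt{\kappa/M}$, because the classical chain argument \cite{nesterov,hhy} still applies. Let $\kappa\ge2M$ and $w_0=0$. For $w=(w^1,\dots,w^M)\in(\ell^2)^M$, set
\[
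f_i(w)=\frac{L-\mu}8\Big[(w^i_1-1)^2+\sum_{k\ge1}(w^i_k-w^i_{k+1})^2\Big]+\frac\mu2\|w\|^2 .
\]
Each block of $w^*$ equals $(c^k)_{k\ge1}$, where $c=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}$ and $\kappa'=1+\frac{\kappa-1}M$. Let $\mathcal C(x)=\beta x$ with probability $1/\beta$, and $\mathcal C(x)=0$ otherwise.

Suppose that the iterates lie in the span of the vectors received, and that each client compresses combinations of these vectors and of its own gradients at past iterates. Then the largest index reached in block $i$ grows only when a message of client $i$ gets through, and by at most one. Jensen's inequality gives $\E\|w_T-w^*\|^2\ge c^{2T/\beta}\|w^*\|^2$. Reducing the squared distance by a factor $\varepsilon$ thus takes $\Omega(\beta\sqrt{\kappa/M}\log(1/\varepsilon))$ rounds, whatever the number of scalars exchanged.
\end{remark}

\section{Conclusion and Discussion}\label{sec:concl}

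The gradients of GD stay near a tiny subspace for every smooth convex objective, and we determined the worst-case dimension of that subspace up to a constant factor.

This has a practical consequence. At fixed $\theta$ and $\varepsilon$, describing a trajectory takes $O(\sqrt{\log\kappa})$ vectors, but optimizing within the span of the vectors received can take $\Omega(\sqrt\kappa)$, by Remark~\ref{rem:lb} with $M=\beta=1$. A low rank measured on an uncompressed run is therefore not evidence that training can be compressed to the same extent. What projection does guarantee is the accelerated compression term of Theorem~\ref{thm:fl}.

Three questions remain. First, Theorem~\ref{thm:upper} concerns GD, and we do not know its analogue for adaptive methods. Second, Theorem~\ref{thm:fl} assumes exact local gradients and does not compress the broadcast. Third, our results are theoretical, and \texttt{SpanFL} has yet to be tested on neural networks.

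\appendix
\bigskip\noindent
Appendix~\ref{app:upper} proves the dimension bound, Appendix~\ref{app:lower} its optimality, and Appendix~\ref{app:fl} the rates of \texttt{SpanFL}. We use the following classical facts \cite[Theorem 2.1.5]{nesterov}. A differentiable convex function $F$ is $L$-smooth if and only if $\frac L2\|\cdot\|^2-F$ is convex. In that case, for all $x,y$,
\begin{align}
F(y)&\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2L}\|\nabla F(y)-\nabla F(x)\|^2,\label{eq:interp}\\
\langle\nabla F(y)-\nabla F(x),y-x\rangle&\ge\tfrac1L\|\nabla F(y)-\nabla F(x)\|^2.\label{eq:coco}
\end{align}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Replacing $f$ by $\eta f$ and the step by $1$ changes neither the iterates nor $N_T$. We may thus assume that $w_{u+1}=w_u-g_u$, and that $f$ is $1$-smooth and $r$-weakly convex with $r=\eta\rho$. Since $g_T\ne0$, no earlier gradient vanishes. Set
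\[
E_u=\|g_u\|^2,\qquad\varphi_u=4ru-\log E_u,
\]
so that $\varphi_T-\varphi_0=2\Lambda$. The first lemma shows that $\varphi$ is non-decreasing.

\begin{lemma}\label{lem:clock}
For $u<T$,
\[
\langle g_{u+1},g_u\rangle\ge\frac{E_{u+1}}{1+r}\qquad\text{and}\qquad\varphi_{u+1}-\varphi_u\ge\max\Big(2r,\Big|\log\frac{E_{u+1}}{E_u}\Big|\Big).
\]
\end{lemma}
\begin{proof}
The function $F=\frac12\|\cdot\|^2-f$ is convex and $(1+r)$-smooth, and $\nabla F(w_u)=w_{u+1}$. Applying \eqref{eq:coco} at $w_u$ and $w_{u+1}$ gives the first inequality. By Cauchy--Schwarz, $\|g_{u+1}\|\le(1+r)\|g_u\|$. So $x=\log(E_{u+1}/E_u)$ satisfies $x\le2r$, and $4r-x\ge\max(2r,|x|)$.
\end{proof}

\begin{lemma}\label{lem:avg}
If $s<t\le T$ and $\varphi_t-\varphi_s\le1$, then
\[
\frac1{t-s}\sum_{u=s}^{t-1}\|g_u-g_s\|^2\le8(\varphi_t-\varphi_s)E_s .
\]
\end{lemma}
\begin{proof}
Let $n=t-s$, $x=\varphi_t-\varphi_s$ and $G=\sum_{u=s}^{t-1}g_u=w_s-w_t$. Weak convexity at $w_s$ and at $w_{u+1}$ gives
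\[
f(w_s)-f(w_t)\le\langle g_s,G\rangle+\tfrac r2\|G\|^2,\qquad
f(w_u)-f(w_{u+1})\ge\langle g_{u+1},g_u\rangle-\tfrac r2E_u .
\]
By Lemma~\ref{lem:clock}, $rn\le x/2$ and $e^{-x}\le E_u/E_s\le e^x$ for $s\le u\le t$. We sum the second inequality over $u$ and compare with the first:
\[
\frac{\langle g_s,G\rangle}{nE_s}\ge\frac{e^{-x}}{1+r}-\frac r2(1+n)e^x\ge e^{-3x/2}-\frac x2e^x .
\]
Expanding the squares, and using $x\le1$, we obtain
\[
\frac1{nE_s}\sum_{u=s}^{t-1}\|g_u-g_s\|^2\le1+e^x-2e^{-3x/2}+xe^x\le(e-1)x+3x+ex\le8x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vectors sent by Algorithm~\ref{alg:track} span a subspace within $\theta\|g_t\|$ of every $g_t$. This proves the first inequality of \eqref{eq:main}. Call $t$ a \emph{refresh} if a vector is sent at time $t$. Two consecutive refreshes $s<t$ satisfy
\begin{equation}\label{eq:jump}
\|g_t-g_s\|\ge\dist(g_t,\R g_s)>\theta\|g_t\| .
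\end{equation}

\noindent\textbf{Step 1: epochs.}
Let $\gamma=\theta^2/100$. Group the times $u\le T$ according to the value of $\lfloor(\varphi_u-\varphi_0)/\gamma\rfloor$. This gives at most $1+2\Lambda/\gamma=P$ non-empty intervals, called epochs. Fix an epoch $\{a,\dots,b\}$ with $n$ elements, and let $E$ be the minimum of $E_u$ on it. By Lemma~\ref{lem:clock}, $E_u\le e^{0.01}E$ throughout the epoch. We show that the epoch contains at most $3+3\sqrt{\log_2n}$ refreshes. We may assume $n\ge3$.

\medskip\noindent\textbf{Step 2: blocks.}
Define
\[
B_k=\{u\ge a:\ 2^k\le b-u<2^{k+1}\},\qquad k=0,\dots,m,
\]
where $m\le\log_2n$ is the last index for which $B_k$ is non-empty. Let $\bar g_k$ be the mean of $g_u$ over $B_k$. For $1\le k\le m$, set
\[
\gamma_k=\sum_{u\in B_k\cup B_{k-1}}(\varphi_{u+1}-\varphi_u),\qquad\epsilon_k=5\sqrt{\gamma_kE}.
\]
All these indices satisfy $a\le u<b$. Hence $\gamma_k\le\gamma$ and $\sum_k\gamma_k\le2\gamma$.

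Let $s\in B_k$ with $k\ge1$, and let $t=1+\max B_{k-1}$. The interval $\{s,\dots,t-1\}$ has at most $3\cdot2^{k-1}$ elements and contains the $2^{k-1}$ elements of $B_{k-1}$. Moreover $\varphi_t-\varphi_s\le\gamma_k$. Jensen's inequality and Lemma~\ref{lem:avg} give $\|g_s-\bar g_{k-1}\|^2\le24\gamma_kE_s\le\epsilon_k^2$. Averaging over $s$, we get both
\begin{equation}\label{eq:blocks}
\|g_s-\bar g_{k-1}\|\le\epsilon_k\quad(s\in B_k),\qquad\|\bar g_k-\bar g_{k-1}\|\le\epsilon_k .
\end{equation}

\noindent\textbf{Step 3: counting.}
Since $2\epsilon_k\le\theta\sqrt E$, inequalities \eqref{eq:jump} and \eqref{eq:blocks} show that each of $B_1,\dots,B_m$ contains at most one refresh. If $s\in B_k$ and $t\in B_l$ are consecutive refreshes with $1\le l<k$, then passing through $\bar g_{k-1},\dots,\bar g_{l-1}$ gives
\[
\theta\sqrt E<\|g_s-g_t\|\le2\sum_{j=l}^k\epsilon_j .
\]
Each index $j$ occurs for at most two such pairs. By Cauchy--Schwarz, the number of pairs is therefore at most
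\[
\frac4{\theta\sqrt E}\sum_{j=1}^m\epsilon_j\le\frac{20}\theta\sqrt{2\gamma m}\le3\sqrt m .
\]
Thus $B_1\cup\dots\cup B_m$ contains at most $1+3\sqrt m$ refreshes. The only other times of the epoch are $b-1$ and $b$, which proves the claim of Step~1.

\medskip\noindent\textbf{Step 4: summation.}
Let $\chi(x)=\sqrt{\log_2(1+x)}$. An epoch of length $n$ has at most $6\chi(n)$ refreshes. The function $\chi$ is concave and $\chi(0)=0$, so $p\mapsto p\chi((T+1)/p)$ is non-decreasing. If there are $p\le P$ epochs, Jensen's inequality gives
\[
N_T\le6p\,\chi((T+1)/p)\le6P\,\chi((T+1)/P).
\]
This is \eqref{eq:main}, and it stays true when $P$ is increased.

\medskip\noindent\textbf{Step 5: the three items.}
We return to the original scaling, with $\eta=1/L$. In item~1, take $\rho=0$. The gradient step is $(1-1/\kappa)$-Lipschitz, so $\|g_{t+1}\|\le(1-1/\kappa)\|g_t\|$. Hence $T/\kappa\le\Lambda\le\log(1/\varepsilon)$ and $(T+1)/P\le\kappa$.

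In item~2, take $\rho=0$ and let $R=\|w_0-w^*\|$. From $\|g_0\|\le LR$ we get $\Lambda\le\log(1/\varepsilon)$. For $T\ge1$, the classical rate $f(w_T)-f(w^*)\le LR^2/(2T)$ gives $\|g_T\|^2\le L^2R^2/T$. Hence $T\le\varepsilon^{-2}$.

In item~3, replace $P$ by $1+200\theta^{-2}(\log(1/\varepsilon)+2\rho T/L)$, which is at least $(T+1)\rho/L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Let $e_t=\nabla f(\hat w_t)-g_t$. By \eqref{eq:coco} and $\eta\le1/L$,
\[
\E\|\hat w_{t+1}-w_{t+1}\|^2\le\E\|\hat w_t-w_t\|^2-\frac\eta L\E\|e_t\|^2+\eta^2\E\|\zeta_t\|^2 .
\]
Hence $\sum_{t\le T}\E\|e_t\|^2\le L\eta\sum_{t\le T}\E\|\zeta_t\|^2$. It remains to square and sum the inequality
\[
\dist(\nabla f(\hat w_t),V)\le\|e_t\|+\theta\|g_t\|\le\theta\|\nabla f(\hat w_t)\|+2\|e_t\|.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first recall the interpolation theorem.

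\begin{proposition}[{\cite[Theorem 4]{thg}}]\label{prop:thg}
Let $(w_t,g_t,y_t)_t$ be a finite family in $\R^d\times\R^d\times\R$. There is a convex $1$-smooth function with value $y_t$ and gradient $g_t$ at each $w_t$ if and only if, for all $s,t$,
\begin{equation}\label{eq:Q}
y_t\ge y_s+\langle g_s,w_t-w_s\rangle+\tfrac12\|g_t-g_s\|^2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
By scaling, take $\eta=1$. Write $E_u=\|g_u\|^2$. Expanding the squares, \eqref{eq:star} is equivalent to
\begin{equation}\label{eq:star2}
\sum_{u=s}^t\langle g_s-g_u,g_u\rangle\ge0 .
\end{equation}
When $w_{u+1}=w_u-g_u$ and $s<t$, inequality \eqref{eq:Q} for the pairs $(s,t)$ and $(t,s)$ reads
\begin{align}
y_s-y_t&\le\sum_{u=s}^t\langle g_s,g_u\rangle-\tfrac12(E_s+E_t),\label{eq:Q1}\\
y_s-y_t&\ge\sum_{u=s+1}^{t-1}\langle g_t,g_u\rangle+\tfrac12(E_s+E_t).\label{eq:Q2}
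\end{align}
Suppose that the $g_u$ come from GD, and let $y_u=f(w_u)$. For consecutive times, \eqref{eq:Q2} gives $y_u-y_{u+1}\ge\frac12(E_u+E_{u+1})$. Summing,
\begin{equation}\label{eq:sumdesc}
y_s-y_t\ge\sum_{u=s}^tE_u-\tfrac12(E_s+E_t).
\end{equation}
Together with \eqref{eq:Q1}, this is \eqref{eq:star2}.

Conversely, assume \eqref{eq:star2}. Define $w_{u+1}=w_u-g_u$ and $y_{u+1}=y_u-\frac12(E_u+E_{u+1})$. Then \eqref{eq:sumdesc} is an equality, so \eqref{eq:Q1} holds. The case $t=s+1$ of \eqref{eq:star} shows that $E_u$ is non-increasing. Thus $\langle g_t,g_u\rangle\le E_u$ for $u<t$, and \eqref{eq:Q2} holds too. Proposition~\ref{prop:thg} provides the function.
\end{proof}

Below, $e_0,e_1,\dots$ are orthonormal vectors. We bound dimensions from below as follows.

\begin{lemma}\label{lem:rank}
If $\dist(e_i,V+\R e_0)\le1/2$ for $i=1,\dots,N$, then $\dim V\ge3N/4$.
\end{lemma}
\begin{proof}
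If $\Pi$ is the projector onto $V+\R e_0$, then $1+\dim V\ge\operatorname{tr}\Pi\ge\sum_{i=0}^N\|\Pi e_i\|^2\ge1+3N/4$.
\end{proof}

\begin{proof}[Proof of item~1 of Theorem~\ref{thm:lower}]
\textbf{Step 1: construction.}
Let $q\ge1$ be the largest integer with $J\,2^{2q^2+1}\le T+1$. By maximality, $\log_2\frac{T+1}J<2(q+1)^2+1\le9q^2$. Set
\[
\sigma=3\theta\le\tfrac14,\qquad\tau=\sigma/q,\qquad m=2q^2,\qquad\lambda=1-6\tau^2 .
\]
The sequence has $J$ epochs, each of which uses $q$ new basis vectors. Within an epoch, define unit vectors $x_0,\dots,x_m$ as follows. Start from $x_0=e_0$. For each new basis vector $e_i$ in turn, rotate from $e_0$ to
\[
p_i=\cos(\sigma)e_0+\sin(\sigma)e_i
\]
in $q$ steps of angle $\tau$, then rotate back in $q$ steps.

Epoch $j$ consists of the pieces $k=0,\dots,m$, where piece $k$ repeats the vector $v_k=c_j\lambda^kx_k$ exactly $2^{m-k}$ times. Here $c_1=1$ and $c_{j+1}=(1-2\sigma^2)\lambda^mc_j$. There are fewer than $J2^{m+1}\le T+1$ terms. We lengthen the very first piece to obtain $g_0,\dots,g_T$, and we append $g_{T+1}=0$.

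\medskip\noindent\textbf{Step 2: verification of \eqref{eq:star2}.}
Let $s$ lie in piece $k$ of epoch $j$. If $u$ lies in a later epoch, then $\|g_u\|\le(1-2\sigma^2)\|g_s\|$, and the angle between $g_s$ and $g_u$ is at most $2\sigma$. Since $\cos2\sigma\ge1-2\sigma^2$, we get $\langle g_s-g_u,g_u\rangle\ge0$. The term $u=T+1$ vanishes. So it suffices to consider $t$ in epoch $j$.

The terms of piece $k$ vanish, and the sum is affine in $t$ on each piece. We may therefore take $t$ at the end of a piece $k+n$, with $n\ge1$. Since $\|x_k-x_{k+l}\|\le l\tau$, we have $\langle x_k,x_{k+l}\rangle\ge1-l^2\tau^2/2$. After division by $2^{m-k}c_j^2\lambda^{2k}$, the sum in \eqref{eq:star2} is thus at least
\[
\sum_{l=1}^n2^{-l}\lambda^l\Big(1-\lambda^l-\frac{l^2\tau^2}2\Big)
\ge\frac{\lambda(1-\lambda)}2-\frac{\lambda\tau^2}2\sum_{l\ge1}l^22^{-l}=3\lambda\tau^2-3\lambda\tau^2=0 .
\]
By Proposition~\ref{prop:char}, the sequence is produced by GD on a convex $1$-smooth function. The point $w_{T+1}$ is a minimizer, and $\|w_0-w_{T+1}\|\le T+1$.

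\medskip\noindent\textbf{Step 3: conclusion.}
Using $-\log(1-x)\le2x$ on $[0,1/2]$,
\[
\log\frac{\|g_0\|}{\|g_T\|}\le J(12m\tau^2+4\sigma^2)=252J\theta^2\le\Lambda .
\]
Let $V$ satisfy $\dist(g_t,V)\le\theta\|g_t\|$ for all $t\le T$. Then $\dist(p_i,V)\le\theta$ for $i=1,\dots,Jq$. Since $\sin\sigma\ge2\theta$, this gives $\dist(e_i,V+\R e_0)\le1/2$. By Lemma~\ref{lem:rank}, $\dim V\ge3Jq/4$. The lower bound on $q$ from Step~1 finishes the proof.
\end{proof}

\begin{proof}[Proof of item~2 of Theorem~\ref{thm:lower}]
Let $\nu=1/(2T)$, $x_t=(1-\nu)^t$ and $w_t=x_te_0$. For $s,t\le T$ we have $x_t\in[1/2,1]$ and $|x_t-x_s|\ge\nu|t-s|/2$. Let $b_t$ travel from $0$ to $\nu e_1$ and back, then to $\nu e_2$ and back, and so on, in steps of length $\nu/\lceil4\sqrt T\rceil$. By time $T$ it has visited $\nu e_i$ for all $i\le\lfloor\sqrt T/10\rfloor$.

At $w_t$, prescribe the value $\nu x_t^2/2$ for both functions, the gradient $\nu x_te_0+b_t$ for $f_1$, and the gradient $\nu x_te_0-b_t$ for $f_2$. In both cases, \eqref{eq:Q} reads
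\[
\|b_t-b_s\|^2\le\nu(1-\nu)(x_t-x_s)^2 .
\]
The left side is at most $\nu^2(t-s)^2/(16T)$, and the right side is at least this quantity. So $f_1$ and $f_2$ exist by Proposition~\ref{prop:thg}. Their average has gradient $\nu x_te_0$ at $w_t$, so $(w_t)$ is its GD trajectory.

When $b_t=\nu e_i$, we have $\|\nabla f_1(w_t)\|\le\sqrt2\nu$. A subspace $V$ that approximates this gradient to relative error $\theta$ satisfies $\dist(e_i,V+\R e_0)\le\sqrt2\theta\le1/2$. Lemma~\ref{lem:rank} concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:fl}}\label{app:fl}

In this appendix, $(w_t)$ is generated by Algorithm~\ref{alg:span}. Write
\begin{gather*}
g_t=\nabla f(w_t),\qquad p_t=\|\Pi_tg_t\|,\qquad\xi_t=\mathsf D_t-g_t,\\
\Delta_t=f(w_t)-f^*,\qquad d_t=\Delta_t-\Delta_{t+1}.
\end{gather*}
By smoothness,
\begin{equation}\label{eq:descent}
d_t\ge\frac{p_t^2}{2L},\qquad\|g_{t+1}-g_t\|\le p_t .
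\end{equation}
In particular $f(w_t)$ is non-increasing. Let $\E_t$ denote expectation given the compressions before round $t$. By \textsc{h1} and independence,
\begin{equation}\label{eq:noise}
\E_t[\xi_t]=0,\qquad\E_t\|\xi_t\|^2\le\frac\beta MV_t,\qquad\text{where }V_t=\frac1M\sum_i\|g_t^i-h_t^i\|^2 .
\end{equation}

We first bound the total compression noise. As in \cite{katyusha,adiana}, the variance is controlled by a Bregman divergence. Here its linear term is small because $w_t-z_t$ belongs to $H_t$.

\begin{lemma}\label{lem:noise}
There are random variables $U_t\ge0$ such that $\Psi_t=\E[\Delta_t+U_t]$ is non-increasing, starts at the value $\Psi_0$ of Section~\ref{sec:theory}, and satisfies, for all $a\ge0$,
\[
\sum_{t\ge a}\E[U_t]\le2\beta\Psi_a,\qquad\sum_{t\ge a}\E\|\xi_t\|^2\le\frac{96\beta^2}ML\Psi_a .
\]
\end{lemma}
\begin{proof}
Let $\pi=1/\beta$. For any sequence $(x_t)$, define its moving average by $\bar x_0=x_0$ and $\bar x_{t+1}=(1-\pi)\bar x_t+\pi x_t$. Then $z_t=\bar w_t$. Set $A_t=\bar\Delta_t-\Delta_t$ and $y_t=z_t-w_t$. Both vanish at $t=0$, and $y_{t+1}=(1-\pi)y_t+\Pi_tg_t/L$. By convexity of the squared norm and \eqref{eq:descent},
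\[
A_{t+1}=(1-\pi)A_t+d_t,\qquad\|y_{t+1}\|^2\le(1-\pi)\|y_t\|^2+\frac{2\beta}Ld_t .
\]
Hence $A_t\ge0$ and $\|y_t\|^2\le2\beta A_t/L$. Since $y_t\in H_t$,
\[
|\langle g_t,y_t\rangle|\le p_t\|y_t\|\le2\sqrt{\beta d_tA_t}\le A_t+\beta d_t .
\]
Apply \eqref{eq:interp} to $f_i$ with $x=w_t$ and $y=w_s$. Average over $i$, and over $s$ with the weights of the moving average. By Jensen's inequality,
\begin{equation}\label{eq:B}
B_t:=\frac1M\sum_i\|g_t^i-\bar g_t^i\|^2\le2L\big(A_t-\langle g_t,y_t\rangle\big)\le2L(2A_t+\beta d_t).
\end{equation}
Next let $Z_t=\frac1M\sum_i\|h_t^i-\bar g_t^i\|^2$. Young's inequality gives $V_t\le\frac32Z_t+3B_t$. We have
\[
h_{t+1}^i-\bar g_{t+1}^i=(1-\pi)(h_t^i-\bar g_t^i)+\pi\big(\mathsf M_t^i-(g_t^i-h_t^i)\big).
\]
The last term is conditionally centered, and $\pi^2(\beta-1)=\pi(1-\pi)$. Therefore
\begin{equation}\label{eq:Z}
\E_t[Z_{t+1}]\le(1-\pi)^2Z_t+\pi(1-\pi)V_t\le(1-\pi/2)Z_t+3\pi B_t .
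\end{equation}
Set $U_t=(Z_t/L+24A_t)/30$, which gives the stated $\Psi_0$. From \eqref{eq:B}, \eqref{eq:Z} and the recursion for $A_t$,
\[
\E_t[U_{t+1}]\le(1-\pi/2)U_t+d_t,\qquad V_t\le45LU_t+6\beta Ld_t .
\]
The first inequality gives $\Psi_{t+1}\le\Psi_t-\E[U_t]/(2\beta)$. This proves monotonicity and the first claim. The second inequality then gives $\sum_{t\ge a}\E[V_t]\le96\beta L\Psi_a$, and we conclude by \eqref{eq:noise}.
\end{proof}

\begin{lemma}\label{lem:window}
Let $K$ be a power of two and $a$ a multiple of $K$. If $\E\|w_t-w^*\|^2\le R^2$ for all $t\ge a$, then
\[
\Psi_{a+K}\le\frac{2\beta}K\Psi_a+R\sqrt{L\Psi_a}\Big(\frac9{\sqrt K}+\frac{17\beta}{K\sqrt M}\Big).
\]
\end{lemma}
\begin{proof}
Sums over $t$ run over $a\le t<a+K$. Let $S_t=\sum_{s=a}^{t-1}\mathsf D_s$. By \eqref{eq:windows}, both $S_t$ and $w_t-w_a$ belong to $H_t$ for these $t$. By \eqref{eq:descent}, $\sum_t\E[p_t^2]\le2L\Psi_a$, so
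\[
\Gamma:=\sum_t\big(\E[p_t^2]\big)^{1/2}\le\sqrt{2KL\Psi_a}.
\]

\noindent\textbf{Step 1: the sum of the directions is short.}
For $t>a$, we have $\mathsf D_{t-1}\in H_t$, so $\dist(g_t,H_t)\le p_{t-1}+\|\xi_{t-1}\|$ by \eqref{eq:descent}. Hence
\[
\|g_t\|^2\le p_t^2+2p_{t-1}^2+2\|\xi_{t-1}\|^2 .
\]
Moreover $\|g_a\|^2\le2L\Delta_a$ and $\E\|\mathsf D_t\|^2=\E\|g_t\|^2+\E\|\xi_t\|^2$. With Lemma~\ref{lem:noise}, this yields
\[
Q:=\sum_t\E\|\mathsf D_t\|^2\le\big(8+288\beta^2/M\big)L\Psi_a .
\]
Since $S_t\in H_t$, we have $\E_t\langle\mathsf D_t,S_t\rangle=\langle g_t,S_t\rangle\le p_t\|S_t\|$. Let $\Sigma$ be the maximum of $(\E\|S_t\|^2)^{1/2}$ over $a\le t\le a+K$. Expanding $\|S_t+\mathsf D_t\|^2$ and summing gives $\Sigma^2\le2\Gamma\Sigma+Q$. Thus $\Sigma\le2\Gamma+\sqrt Q$.

\medskip\noindent\textbf{Step 2: convexity.}
We have $\Delta_t\le\langle g_t,w_t-w^*\rangle\le p_t\|w_t-w_a\|+\langle g_t,w_a-w^*\rangle$. In expectation, $g_t$ may be replaced by $\mathsf D_t$ in the last term. By Cauchy--Schwarz,
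\[
\sum_t\E[\Delta_t]\le2R\Gamma+R\Sigma\le R\big(4\Gamma+\sqrt Q\big)\le R\sqrt{L\Psi_a}\Big(9\sqrt K+\frac{17\beta}{\sqrt M}\Big).
\]
Finally, Lemma~\ref{lem:noise} gives $K\Psi_{a+K}\le\sum_t\Psi_t\le2\beta\Psi_a+\sum_t\E[\Delta_t]$.
\end{proof}

Biased compressors are handled by sampling one term of a telescoping series, an idea from \cite{rhee} that was applied to compression in \cite{mlmc}. We build the series from orthogonal projections.

\begin{lemma}\label{lem:debias}
Assume \textsc{h1}$'$. Given $x$, set $r_0=x$ and $r_{j+1}=r_j-v_j$, where $v_j$ is the orthogonal projection of $r_j$ onto $\R\,\mathcal C(r_j)$. Draw $I$ independently, with $\mathbb P(I=j)=\pi_j=\frac\delta2(1-\frac\delta2)^j$ for $j\ge0$. Then $x\mapsto v_I/\pi_I$ satisfies \textsc{h1} with $\beta=4/\delta$.
\end{lemma}
\begin{proof}
Let $m_j=\E\|r_j\|^2$. Since $\|r_{j+1}\|\le\|r_j-\mathcal C(r_j)\|$, we have $m_j\le(1-\delta)^j\|x\|^2$. So the mean is $\sum_j\E[v_j]=x$. By Pythagoras, $\E\|v_j\|^2=m_j-m_{j+1}$. Summation by parts bounds the second moment by
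\[
\frac{m_0}{\pi_0}+\sum_{j\ge1}m_j\Big(\frac1{\pi_j}-\frac1{\pi_{j-1}}\Big)
\le\Big(\frac2\delta+\sum_{j\ge1}\Big(\frac{1-\delta}{1-\delta/2}\Big)^j\Big)\|x\|^2\le\frac4\delta\|x\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
Suppose that $\Psi_t\le\psi$ at some time $t$. In item~1, set $R^2=2\psi/\mu$. In item~2, take $R$ from the statement. In both cases $\E\|w_s-w^*\|^2\le R^2$ for all $s\ge t$. Let $X=LR^2/\psi$, and let $K$ be the smallest power of two such that
\[
K\ge\max\big(12\beta,\ 54^2X,\ 102\beta\sqrt{X/M}\big).
\]
Apply Lemma~\ref{lem:window} at the first multiple $a\ge t$ of $K$. Each of its three terms is at most $\psi/6$, so $\Psi_{t+2K}\le\psi/2$.

We repeat this for $\psi=\Psi_0,\Psi_0/2,\dots$ as long as $\psi>\varepsilon$. In item~1, $X=2\kappa$ at every stage, and there are $O(\log(\Psi_0/\varepsilon))$ stages. In item~2, $X$ doubles at every stage and stays below $LR^2/\varepsilon$, so the terms that involve $X$ sum geometrically. Since $\E[\Delta_T]\le\Psi_T$, both items follow.

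Under \textsc{h1}$'$, use the compressor of Lemma~\ref{lem:debias}. Its output is a scalar multiple of one output of $\mathcal C$, and it needs $\E[I+1]=2/\delta$ calls to $\mathcal C$ on average.
\end{proof}

\end{document}
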